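# A Cube-Root Law, up to Logarithms, for the Number of Feasible Cost Observations in Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial decomposition methods, with linear or nonlinear columns, evaluate the link costs of a network only at feasible flows. We determine how many such observations are needed. The feasible set is a known polytope of flows on $m$ links. The link costs are unknown, separable and nondecreasing, and no smoothness is assumed. The data are scaled so that the costs and the sum of the link flows lie in $[0,1]$. Up to powers of $\log(m/\varepsilon)$, the worst-case number of observations needed for an objective error of $\varepsilon$ is then $\min\{1/\varepsilon,\ m^{1/3}\}$. Mirror descent and cutting plane methods give $\min\{1/\varepsilon^2,\ m\}$.

Both upper bounds are attained by deterministic methods with nonlinear column generation. The first method solves explicit convex programs. For the second we bound only the number of observations, not the running time. The lower bound holds for deterministic methods on networks with one origin–destination pair, and for randomized methods on general route systems.

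## 1 Introduction

Larsson, Patriksson and Rydergren (1997) proposed replacing the linear subproblem of simplicial decomposition by a nonlinear one. On traffic assignment and stochastic transportation problems, separable nonlinear models of the objective gave much better columns than linearization did. They proved that the resulting method converges, and García et al. (2003) extended the theory.

Their experiments raise the question of how much any such improvement can achieve. The methods in this family share one source of information: the gradients, Hessians and objective values used in the subproblem and in the master problem are all computed at feasible flows. The same restriction applies when travel times are measured on a real network, or obtained by simulating the assignment of a given demand. We therefore ask how many feasible flows must be examined before a near-equilibrium can be found.

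Consider $m$ links with nondecreasing costs, scaled as in Section 2, and let $L=\lceil\log_2(128m/\varepsilon)\rceil$. We prove the following.

- An entropic column generation rule reaches accuracy $\varepsilon$ with $O(L^4/\varepsilon)$ observations (Theorem 2).
- If computation is not charged for, then $O(m^{1/3}L^6)$ observations suffice, for every polytope (Theorem 8).
- With $q=\min\{1/\varepsilon,m^{1/3}\}$, deterministic methods need $\Omega(q/\log q)$ observations on single-commodity networks. Randomized methods need $\Omega(q/\log^3q)$ on general route systems (Theorem 9).

The second statement is the main result. It shows that high accuracy can be reached with far fewer gradient evaluations than there are variables, without any condition number.

The exponent comes from a balance. Say that a flow is *new* on a link if it goes well beyond the range observed there so far. Flows that are new on $K$ links can be found only about $m/K$ times. We show that once none is left, about $\sqrt K$ suitably chosen columns reduce the error bound by a constant factor. The two counts agree when $K=m^{2/3}$.

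Section 2 states the model and reviews earlier work. Section 3 describes the column generation phase and the entropic rule, and Section 4 develops the cube-root method. Section 5 contains the lower bounds and two applications, and Section 6 concludes.

## 2 Background and Motivation

### 2.1 The Observation Model

We study the problem

[NLP]

$$\min_{x\in X} f(x)=\sum_{a=1}^m\int_0^{x_a}c_a(u)\,du .$$

Here $X\subseteq\{x\in\mathbb R^m \mid x\ge0,\ \sum_a x_a\le1\}$ is a known nonempty polytope, and each $c_a:[0,1]\to[0,1]$ is unknown and nondecreasing. We call the coordinates *links*, and write $f^*$ for the optimal value. Note that $0\le f\le1$ on $X$.

An *observation* selects a point $x\in X$ and returns $c(x)=(c_a(x_a))_{a=1}^m$. A method has *accuracy* $\varepsilon\in(0,1/2]$ if it outputs $x\in X$ with $f(x)-f^*\le\varepsilon$. We count observations, and assume that computations on known data are exact. Throughout,

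$$L=\lceil\log_2(128m/\varepsilon)\rceil,\qquad \eta=2^{-L},$$

so that $2m\eta\le\varepsilon/64$. We write $u^\pm=\max\{\pm u,0\}$.

### 2.2 Earlier Methods

The best bounds that we know of for this model come from general convex optimization. Mirror descent needs $O(\varepsilon^{-2}\log m)$ observations, and cutting plane methods need $m$ times a logarithmic factor (Nemirovski and Yudin, 1983). Neither uses separability.

For learning dynamics in routing games, rates are known under bounds on the slopes or elasticities of the costs (Blum et al., 2010; Fischer et al., 2010; Vu et al., 2021). Fearnley et al. (2015) study payoff queries in atomic congestion games. Bullins et al. (2026) obtain essentially $1/\varepsilon$ on the $\ell_1$ ball for functions with Euclidean Lipschitz constant one; in [NLP], that constant can be $\sqrt m$.

Separable programming methods (Meyer, 1979; Hochbaum and Shanthikumar, 1990) use different information, since they evaluate each term at freely chosen arguments. With this freedom, Dong et al. (2022) need only a logarithmic number of evaluations per term on average. Theorem 9 shows that feasible observations are much weaker.

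Table 1. Number of observations, with logarithmic factors omitted.

| | In terms of accuracy | In terms of size |
|---|---|---|
| General convex methods | $\varepsilon^{-2}$ | $m$ |
| Theorems 2 and 8 | $\varepsilon^{-1}$ | $m^{1/3}$ |
| Lower bound | $\varepsilon^{-1}$, if $m\ge\varepsilon^{-3}$ | $m^{1/3}$, if $m\le\varepsilon^{-3}$ |

## 3 Nonlinear Columns from Feasible Observations

### 3.1 The Column Generation Phase

Both methods work in phases. A phase starts from a point $x\in X$ and a number $G>\varepsilon$ with $f(x)-f^*\le G$. Initially $x$ is arbitrary and $G=1$. The method stops when $G\le\varepsilon$.

Columns are written as displacements $y\in D=X-x$. To distinguish increases from decreases we use the $2m$ *signed indices* $\alpha=(a,\pm)$, with $y_{(a,\pm)}=\pm y_a$.

A phase begins by observing $c(x)$. To *probe* $y\in D$ is to observe the costs at the feasible points

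$$x+2^{-j}y,\qquad j=0,\dots,L.$$

The *reach* $\rho_\alpha\ge 0$ is the largest value of $y_\alpha$ over $y=0$ and the columns probed so far in the phase.

Among the displacements of link $a$ observed in the phase that lie between $0$ and $u$, let $\pi_a(u)$ be the one closest to $u$. Since $2^{-j}\rho_{(a,+)}$ has been observed for $j=0,\dots,L$,

$$\pi_a(u)\ge u/2\ \text{ if }\eta\le u\le2\rho_{(a,+)},\qquad \pi_a(u)=\rho_{(a,+)}\ \text{ if }u\ge\rho_{(a,+)}. \tag{1}$$

The mirror statement holds for negative $u$. Our model of the objective is

$$M(y)=\sum_aM_a(y_a),\qquad M_a(y_a)=\int_0^{y_a}c_a(x_a+\pi_a(u))\,du .$$

It equals $c(x)^Ty$ plus a separable, convex, piecewise linear regularization term. Monotonicity of the costs gives $M(y)\le f(x+y)-f(x)$, and shows that further observations can only increase $M$.

Columns are taken from the set

$$Q=\{y\in D\mid M(y)\le-G/2\}.$$

This set is compact and convex, and it shrinks during the phase. If it becomes empty, then $f(x)-f^*<G/2$. In that case the phase ends with $G:=G/2$.

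### 3.2 An Entropic Column Generation Rule

Let $H(z)=\sum_az_a\ln z_a$. As long as $Q$ is nonempty, the first method solves

[ELP]

$$\min_{y\in Q}H(x+y).$$

For the solution $y$ it computes

$$e(y)=\sum_{\alpha:\ y_\alpha>2\rho_\alpha}y_\alpha .$$

If $e(y)\le G/8$, the phase ends with $x:=x+y/2$ and $G:=7G/8$. Otherwise $y$ is probed and [ELP] is solved again.

Minimizing a fixed prox-function over shrinking level sets is the device of Ben-Tal and Nemirovski (2005). The gain here comes from the next estimate, whose proof uses the Rademacher–Menshov chaining argument.

**Lemma 1 (Entropic columns have a small envelope).** *Let $Z_0\supseteq\dots\supseteq Z_{2^k-1}$ be nonempty compact convex subsets of $X$, and let $z^t$ minimize $H$ over $Z_t$. Then*

$$\sum_a\max_t z^t_a\le2+8k^2(1+\ln m).$$

*Proof.* The function $\phi(u)=u\ln u$ has second derivative $1/u$. Hence, for $u,v\ge0$ not both zero,

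$$\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big)\ge\frac{(u-v)^2}{8\max\{u,v\}}\ge\frac{(\sqrt u-\sqrt v)^2}8 .$$

For $s<t$, the midpoint of $z^s$ and $z^t$ lies in $Z_s$, so its $H$-value is at least $H(z^s)$. With square roots taken componentwise, it follows that

$$\|\sqrt{z^t}-\sqrt{z^s}\|_2^2\le4\,(H(z^t)-H(z^s)). \tag{2}$$

Every interval $[0,t]$ splits into dyadic intervals, with at most one of each of the $k$ possible lengths. By the Cauchy–Schwarz inequality, $\max_t(\sqrt{z^t_a}-\sqrt{z^0_a})^2$ is at most $k$ times the sum of the squared increments of $\sqrt{z_a}$ over all dyadic subintervals of $[0,2^k-1]$.

Now sum over $a$. For each length the bounds (2) telescope, and $-(1+\ln m)\le H\le0$ on $X$. The total is therefore at most $4k^2(1+\ln m)$. Finally, $z^t_a\le2z^0_a+2(\sqrt{z^t_a}-\sqrt{z^0_a})^2$ and $\sum_az^0_a\le1$. □

**Theorem 2 (Convergence of the entropic rule).** *The entropic method solves* [NLP] *to accuracy $\varepsilon$ with $O(L^3/\varepsilon)$ subproblems and $O(L^4/\varepsilon)$ observations.*

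*Proof.* For $y\in D$,

$$2\,[f(x+y/2)-f(x)]=\sum_a\int_0^{y_a}c_a(x_a+u/2)\,du\le M(y)+m\eta+e(y).$$

For a link counted in $e(y)$, the inequality uses only $0\le c_a\le1$. For any other link it follows from (1), with a loss of at most $\eta$. If $y\in Q$ and $e(y)\le G/8$, the right-hand side is at most $-G/4$. This justifies the update of $G$.

Suppose that a phase probes at least $2^k$ columns. Let $y^t$ range over the first $2^k$ of them, and put $z^t=x+y^t$. Each contribution of an index $\alpha$ to the numbers $e(y^t)$ is more than twice its previous contribution. By Lemma 1,

$$2^k\,\frac G8<\sum_te(y^t)\le2\sum_a\big(x_a+\max_tz^t_a\big)\le6+16k^2(1+\ln m).$$

Since $G>\varepsilon$, this fails for some $2^k=O(L^3/G)$. The values of $G$ decrease geometrically, so there are $O(L^3/\varepsilon)$ subproblems in all. Each probe takes $L+1$ observations. □

## 4 The Cube-Root Method

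The second method does not wait for a column on which the model is accurate. It combines many columns, each of which may go far beyond the current reach.

### 4.1 Combining Columns

An excursion beyond the reach can be paid for in two ways: by the curvature of $f$ within the reach, or by other columns that move the same link in the opposite direction.

**Lemma 3 (A combination of columns yields descent).** *Let $y^1,\dots,y^T\in D$ be probed in this order, possibly with other probes in between. Let $M^t$ and $\rho^t$ be the model and the reach just before $y^t$ is probed. Let $\omega_t\ge0$ satisfy $\sum_t\omega_t\le1/4$, and put*

$$N_\alpha=\eta+\sum_t\omega_t(y^t_\alpha)^- .$$

*Suppose that*

$$\omega_ty^t_\alpha\le\tfrac14\max\{\rho^t_\alpha,N_\alpha\}\qquad\text{for all }t\text{ and }\alpha. \tag{3}$$

*Then $z=\sum_t\omega_ty^t$ belongs to $D$, and*

$$f(x+z)-f(x)\le\sum_t\omega_tM^t(y^t)+2m\eta .$$

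*Proof.* The set $D$ is convex and contains $0$, so $z\in D$. Fix a link $a$. By symmetry we may assume that $z_a\ge0$. Write $y_t,\rho_t,N$ for the quantities with index $(a,+)$, and define

$$\bar c=c_a(x_a+z_a),\qquad\gamma(u)=(\bar c-c_a(x_a+u))^+\ \ (u\ge0),\qquad B=\int_0^{z_a}\gamma(u)\,du .$$

The function $\gamma$ is nonincreasing, is at most $1$, and vanishes beyond $z_a$. Link $a$ contributes $\bar cz_a-B$ to $f(x+z)-f(x)$. With $d_t=\bar cy_t-M^t_a(y_t)$, it therefore suffices to prove

$$\sum_t\omega_td_t\le B+2\eta. \tag{4}$$

We divide the columns into three groups.

*Columns with $y_t\le0$.* Here $M^t_a(y_t)\ge c_a(x_a)y_t$, so $d_t\le-\gamma(0)y_t^-$. This group contributes at most $-\gamma(0)(N-\eta)$.

*Columns with $y_t>0$ and $\rho_t<N$.* Here $d_t\le\gamma(0)y_t$. A probed column raises the reach to at least its own value, so every column of the group except possibly the last has $y_t<N$. The last has $\omega_ty_t\le N/4$ by (3). This group contributes at most $\gamma(0)N/2$. The first two groups together thus contribute at most $\eta$.

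*Columns with $y_t>0$ and $\rho_t\ge N$.* We have $d_t\le\int_0^{y_t}\gamma(\pi_a(u))\,du$, with $\pi_a$ taken just before the probe. By (1),

$$d_t\le\eta+2B+\mathbf 1[y_t>2\rho_t]\;y_t\gamma(\rho_t).$$

By (3) and the monotonicity of $\gamma$,

$$\omega_ty_t\gamma(\rho_t)\le\tfrac14\rho_t\gamma(\rho_t)\le\tfrac12\int_{\rho_t/2}^{\rho_t}\gamma(u)\,du .$$

For the columns with $y_t>2\rho_t$, these intervals of integration are disjoint. The third group therefore contributes at most $(\eta+2B)/4+B/2=B+\eta/4$. This proves (4). □

### 4.2 Exploring the Feasible Set

Fix the parameters

$$\theta=16\lceil m^{1/3}\rceil,\qquad n=200\,\theta,\qquad T=nL,\qquad K=\frac{n\theta}{512L^3}.$$

A phase starts with *saturation*. As long as some $y\in D$ satisfies $y_\alpha>2\max\{\rho_\alpha,\eta\}$ for more than $K$ indices, we probe such a $y$. Each number $\max\{\rho_\alpha,\eta\}$ can double at most $L$ times, so saturation takes at most $2mL/K$ probes.

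Let $\bar\rho_\alpha$ be the value of $\max\{\rho_\alpha,\eta\}$ when saturation ends. Then

$$\#\{\alpha\mid y_\alpha>2\bar\rho_\alpha\}\le K\qquad\text{for every }y\in D. \tag{5}$$

We now use the inner representation of simplicial decomposition. Let $v^p$, $p\in\mathcal P$, be the extreme points of $D$, and let $\Delta$ be the simplex of weights on $\mathcal P$. For $\lambda\in\Delta$, let $V$ be the random vector that equals $v^p$ with probability $\lambda_p$. Put

$$y(\lambda)=E_\lambda V,\qquad\sigma_\alpha(\lambda)=\bar\rho_\alpha+E_\lambda|V_\alpha| .$$

For a random variable or vector $\xi$, let $\tilde\xi$ denote the average of $2^j$ independent copies of $\xi$, where $j$ is uniform on $\{0,\dots,L-1\}$. In particular, $\tilde V$ always lies in $D$. Such sparse averages are familiar from Maurey's method (Pisier, 1981). Here we use the fact that they preserve rare large values.

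**Lemma 4 (Sparse averages reveal tails).** *Let $\xi\le1$ be a random variable with finitely many values, and let $\sigma\ge\max\{\eta,E|\xi|\}$. Then*

$$E[\xi;\ \xi\ge4\sigma]\le16L\sigma\,P(\tilde\xi>2\sigma).$$

*Proof.* Take $J$ independent copies of $\xi$, and consider the events

$$\xi_i\ge4J\sigma\quad\text{and}\quad\sum_{i'\ne i}|\xi_{i'}|<2J\sigma\qquad(i=1,\dots,J).$$

These events are disjoint, and each implies that the average exceeds $2\sigma$. By independence and Markov's inequality, each has probability at least $\frac12P(\xi\ge4J\sigma)$.

Sum over $J=1,2,\dots,2^{L-1}$. The intervals $[4J\sigma,8J\sigma)$ cover all values of $\xi$ that are at least $4\sigma$, so

$$E[\xi;\ \xi\ge4\sigma]\le\sum_J8J\sigma\,P(\xi\ge4J\sigma)\le16L\sigma\,P(\tilde\xi>2\sigma).\qquad\square$$

**Lemma 5 (Consequences of exploration).** *After saturation, the following hold for every $\lambda\in\Delta$.*

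*(a) With $\sigma_\alpha=\sigma_\alpha(\lambda)$,*

$$\sum_\alpha\frac{E_\lambda[V_\alpha;\ V_\alpha\ge4\sigma_\alpha]}{\sigma_\alpha}\le16LK .$$

*(b) There is a list of $O(L^2)$ points of $D$ such that, once $y(\lambda)$ and these points have been probed,*

$$\sigma_\alpha(\lambda)\le6\,\big(\rho_\alpha+\eta+y_\alpha(\lambda)^-\big)\qquad\text{for all }\alpha. \tag{6}$$

*The list can be found without observations.*

*Proof.* By Lemma 4, the sum in (a) is at most $16L\sum_\alpha P(\tilde V_\alpha>2\bar\rho_\alpha)$. Since $\tilde V\in D$, (5) bounds this by $16LK$.

For (b), write $y=y(\lambda)$, $\xi=V_\alpha-y_\alpha$ and $\mu_\alpha=E|\xi|$. Then $|\xi|\le1$ and $E\xi^+=\mu_\alpha/2$. If $\mu_\alpha\ge\eta$, Lemma 4 gives

$$\frac{\mu_\alpha}2\le\frac{\mu_\alpha}4+4\mu_\alpha P\Big(\xi>\frac{\mu_\alpha}4\Big)+16L\mu_\alpha P(\tilde\xi>2\mu_\alpha)\le\frac{\mu_\alpha}4+20L\mu_\alpha P\Big(\tilde\xi>\frac{\mu_\alpha}4\Big).$$

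The last step uses that $\tilde\xi$ is a single copy of $\xi$ with probability $1/L$. Hence

$$P(\tilde V_\alpha>y_\alpha+\mu_\alpha/4)\ge\frac1{80L}.$$

Take $\lceil80L\ln(4m)\rceil$ independent copies of $\tilde V$. With probability at least $1/2$, every $\alpha$ with $\mu_\alpha\ge\eta$ has a copy for which this event occurs. Fix such an outcome as the list.

After the probes we have $y_\alpha^+\le\rho_\alpha$ and $\mu_\alpha\le\eta+4(\rho_\alpha+y_\alpha^-)$ for every $\alpha$. Also $\bar\rho_\alpha\le\rho_\alpha+\eta$. Inserting these bounds into $\sigma_\alpha\le\bar\rho_\alpha+|y_\alpha|+\mu_\alpha$ gives (6). □

### 4.3 Choosing the Weights

If the weight vectors of successive columns formed a martingale, Lemma 5(a) would make large overshoots rare. The next lemma shows that a deterministic choice from shrinking convex sets can do as well as a martingale.

The proof uses backward concavification, as in Aumann and Maschler (1995) and in the Burkholder method of Foster et al. (2018), together with a fixed point. The approach was suggested by the Bayesian analysis of Bubeck et al. (2015). For other selection problems on nested sets, see Bubeck et al. (2020).

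**Lemma 6 (From martingales to nested sets).** *Let $F:\Delta^T\to\mathbb R$ be continuous. Suppose that $EF(\lambda^1,\dots,\lambda^T)\le A$ for every $\Delta$-valued martingale with finitely many values. Then there is a deterministic rule which, given nonempty compact convex sets $\Delta\supseteq\Lambda_1\supseteq\dots\supseteq\Lambda_T$ one at a time, selects points $\lambda^t\in\Lambda_t$ with $F(\lambda^1,\dots,\lambda^T)\le A$.*

*Proof.* The concave envelope of a continuous function on $\Delta$, evaluated at $\lambda$, is the largest expectation of the function over finitely supported distributions with mean $\lambda$. By Carathéodory's Theorem and compactness, the maximum is attained and the envelope is upper semicontinuous. A finite concave function on a polytope is lower semicontinuous (Rockafellar, 1970, Theorem 10.2), so the envelope is continuous. Moreover, taking envelopes does not increase uniform distances.

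Put $U_T=F$. For $t<T$ and a history $\mathbf h=(\lambda^1,\dots,\lambda^t)$, let $W_t(\mathbf h;\cdot)$ be the concave envelope of $U_{t+1}(\mathbf h,\cdot)$, and put

$$U_t(\mathbf h)=W_t(\mathbf h;\lambda^t).$$

By backward induction, these functions are jointly continuous, and $U_t(\mathbf h)$ is the expectation of $F$ under some finite martingale continuation from $\lambda^t$. In particular $U_1\le A$ everywhere.

At a step $t<T$, consider the correspondence

$$\lambda\ \mapsto\ \operatorname*{arg\,max}_{\lambda'\in\Lambda_t}W_t(\lambda^1,\dots,\lambda^{t-1},\lambda;\ \lambda')$$

on $\Lambda_t$. It has a closed graph and nonempty convex values, so it has a fixed point (Kakutani, 1941). Let $\lambda^t$ be one. At step $T$, choose any point of $\Lambda_T$.

Since $\lambda^{t+1}\in\Lambda_t$,

$$U_{t+1}(\mathbf h,\lambda^{t+1})\le W_t(\mathbf h;\lambda^{t+1})\le W_t(\mathbf h;\lambda^t)=U_t(\mathbf h).$$

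Thus $F=U_T\le U_1\le A$ along the selected sequence. □

For a sequence $\lambda^1,\dots,\lambda^T$ and for $s<T$, define the *overshoot*

$$r_{s\alpha}=\frac{\max_{t>s}y_\alpha(\lambda^t)}{\sigma_\alpha(\lambda^s)} .$$

**Lemma 7 (Large overshoots can be kept rare).** *After saturation, there is a deterministic rule for selecting from nested sets, as in Lemma 6, under which at most $64TLK/\theta$ pairs $(s,\alpha)$ have $r_{s\alpha}>\theta$.*

*Proof.* Let $\psi(u)=\min\{1,(2u-1)^+\}$ and $F=\sum_{s,\alpha}\psi(r_{s\alpha}/\theta)$. This function is continuous, and it is at least the number of pairs to be counted.

Consider a martingale and condition on its history up to time $s$. This fixes $\sigma=\sigma_\alpha(\lambda^s)$. The function

$$g(\lambda)=E_\lambda[V_\alpha;\ V_\alpha\ge4\sigma]$$

is linear and nonnegative, and $y_\alpha(\lambda)\le4\sigma+g(\lambda)$. Since $\theta\ge16$, the event $r_{s\alpha}>\theta/2$ implies that $g(\lambda^t)\ge\theta\sigma/4$ for some $t>s$. By the maximal inequality for nonnegative martingales, its conditional probability is at most $4g(\lambda^s)/(\theta\sigma)$.

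By Lemma 5(a), these probabilities sum over $\alpha$ to at most $64LK/\theta$. Hence $EF\le64TLK/\theta$, and Lemma 6 applies. □

### 4.4 A Summary of the Method

0. (*Initialization*): Choose $x\in X$ and let $G=1$.
1. (*Termination test*): If $G\le\varepsilon$, return $x$. Otherwise start a new phase at $x$.
2. (*Saturation*): Probe as in Section 4.2 until (5) holds.
3. (*Column generation*): For rounds $t=1,\dots,T$, let $\Lambda_t=\{\lambda\in\Delta\mid y(\lambda)\in Q\}$, with the current set $Q$. If $\Lambda_t$ is empty, let $G:=G/2$ and go to Step 1. Otherwise select $\lambda^t$ by the rule of Lemma 7. Probe $y^t=y(\lambda^t)$, and then the list of Lemma 5(b) for $\lambda^t$.
4. (*Column dropping*): Call $\alpha$ *heavy* if $r_{s\alpha}>\theta$ for at least $n/4$ values of $s$. Drop column $t$ if $y^t_\alpha>2\max\{\rho^t_\alpha,\eta\}$ for some heavy $\alpha$, where $\rho^t$ is the reach at the start of round $t$.
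5. (*Combination*): Divide the rounds into $L$ consecutive stages of $n$ rounds each. Give each retained column of stage $k$ the weight $\omega_t=2^{k-L}/(8n)$, and each dropped column the weight zero. Let $x:=x+\sum_t\omega_ty^t$ and $G:=63G/64$, and go to Step 1.

The separate treatment of a few large overshoots resembles the width reduction of Christiano et al. (2011), which gives a cube root for approximate undirected maximum flow. Their bound depends polynomially on $1/\varepsilon$.

### 4.5 Convergence of the Method

**Theorem 8 (The cube-root bound).** *For every polytope $X$ and all costs as in* [NLP], *the deterministic method of Section 4.4 reaches accuracy $\varepsilon$ with $O(m^{1/3}L^6)$ observations.*

*Proof.* We first show that Step 5 preserves the inequality $f(x)-f^*\le G$.

By Lemma 7, the number of heavy indices is at most

$$\frac4n\cdot\frac{64TLK}\theta=\frac{256L^2K}\theta .$$

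Whenever a heavy index causes a column to be dropped, its value of $\max\{\rho_\alpha,\eta\}$ more than doubles. This happens at most $L$ times per index. Hence at most $256L^3K/\theta=n/2$ columns are dropped, and every stage retains at least $n/2$. It follows that

$$\tfrac1{16}\le\sum_t\omega_t\le\tfrac14 .$$

Next we verify (3) for a retained column $t$ and an index $\alpha$. Recall that $N_\alpha\ge\eta$.

If $t$ belongs to the first stage, then $\omega_ty^t_\alpha\le\omega_t\le\eta/4$, so (3) holds.

If $\alpha$ is heavy, then $y^t_\alpha\le2\max\{\rho^t_\alpha,\eta\}$ and $\omega_t\le1/8$, so (3) holds again.

In the remaining case, the preceding stage contains a set $S$ of at least $n/4$ retained columns $s$ with $r_{s\alpha}\le\theta$. For each of them, (6) gives

$$y^t_\alpha\le\theta\,\sigma_\alpha(\lambda^s)\le6\theta\,\big(\rho^t_\alpha+\eta+(y^s_\alpha)^-\big).$$

Multiply by $\omega_t=2\omega_s\le1/(8n)$ and average over $S$. This yields

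$$\omega_ty^t_\alpha\le\frac{3\theta}{4n}(\rho^t_\alpha+\eta)+\frac{48\theta}n\sum_{s\in S}\omega_s(y^s_\alpha)^-\le\frac{50\theta}n\max\{\rho^t_\alpha,N_\alpha\}.$$

Since $n=200\theta$, this is (3).

Every column satisfies $M^t(y^t)\le-G/2$. By Lemma 3, Step 5 lowers $f$ by at least $G/32-2m\eta\ge G/64$, as required.

It remains to count. There are $O(L)$ phases. In each, Step 2 makes at most $2mL/K=O(m^{1/3}L^4)$ probes, and Step 3 makes $O(TL^2)=O(m^{1/3}L^3)$. Each probe takes $L+1$ observations. □

## 5 Lower Bounds and Applications

### 5.1 Lower Bounds

A *route system* is a family of subsets of the links, called routes, together with one unit of demand. Its feasible set is the convex hull of the incidence vectors of the routes. This is a nonatomic congestion game. The origin–destination paths of a network form a special case.

Our instances adapt pointer chasing (see Nisan and Wigderson, 1993). They use the fact that a feasible flow can place a substantial load on only a few links of each layer.

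**Theorem 9 (Lower bounds).** *Let $q=\min\{1/\varepsilon,m^{1/3}\}$ be sufficiently large. Consider instances with at most $m$ links, scaled as in* [NLP], *whose costs are positive, strictly increasing and infinitely differentiable.*

*(a) Every deterministic method of accuracy $\varepsilon$ needs $\Omega(q/\log q)$ observations on some acyclic network with one origin–destination pair.*

*(b) Every randomized method that reaches accuracy $\varepsilon$ with probability at least $1/2$ on all route systems needs $\Omega(q/\log^3q)$ observations in the worst case.*

*Both statements remain true if an observation at $x$ reveals each $c_a$, with all its derivatives, on the whole interval $[0,x_a]$.*

*Proof. The instances.* Let $h=\lfloor2\log_2q\rfloor$ and $w=2^h$, so that $q^2/2<w\le q^2$. There are $\ell\le q/32$ layers, with $\ell$ chosen below. Each layer has $w$ *cells*, and each cell has two links, labelled 0 and 1. A hidden bit in each cell gives the label of its *open* link; the other link is *closed*. The number of links is $2w\ell\le m$.

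There is one route for each $b\in\{0,1\}^\ell$. In layer $i$ it uses link $b_i$ of a cell whose address is a known function of $b_1,\dots,b_{i-1}$. Exactly one route is entirely open. Every other route uses, in the first layer where it differs, the closed link of a cell on the open route.

Put $\tau=1/(8\ell)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ up to $\tau/2$ and to $1$ from $\tau$ on. Open links have cost $1+\tau u$, and closed links have cost $1+\tau u+\chi(u)$. Dividing flows by $\ell$ and costs by $3$ gives an instance of [NLP]. We work in the unscaled units, where accuracy $\varepsilon$ means an error of at most $3\ell\varepsilon\le1/8$.

The open route has objective value $\ell+1/16$. Every feasible $x$ has objective value at least $\ell+\sum_{a\text{ closed}}(x_a-\tau)^+$. An accurate solution therefore places total flow at most $3/16+\ell\tau<1/2$ on the closed links of the cells of the open route. Hence

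$$\text{an accurate solution has flow above }1/2\text{ on every link of the open route.} \tag{7}$$

Say that an observation *exposes* a cell if one of its links carries flow at least $\tau/2$. The answer, also in the stronger form allowed in the theorem, depends only on the bits of exposed cells. Each layer carries one unit of flow, so an observation exposes at most $16\ell$ cells per layer.

*Part (a).* Let the address be the last $h$ bits of the route, padded initially with zeros. The cells are then the nodes of a layered network. The origin is cell $0$ of the first layer, and all links of the last layer lead to the destination.

Put $R=\lfloor q/(32h)\rfloor-1$ and $\ell=(R+1)h$, and divide the layers into $R+1$ blocks of $h$ layers. From a node in the first layer of a block there are $w$ paths through the block. Except in the last block, they end at distinct nodes. Call the starting node *good* if at least half of its paths avoid all exposed cells of the block.

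A uniformly random path from a uniformly random starting node visits a uniformly random cell in each layer. During $R$ observations, the fraction of such paths that meet an exposed cell is therefore at most $16\ell Rh/w\le1/8$. By Markov's inequality, at most $w/4$ starting nodes of any block fail to be good.

An adversary maintains the following situation before observation $r$. The open route has been fixed through block $r-1$, and it arrives at a good node of block $r$. The only other fixed bits are those of exposed cells. This holds for $r=1$.

Given observation $r$, at least $w/2$ paths from the current node avoid all *previously* exposed cells. One of them ends at a node of block $r+1$ that is still good when the new exposures are included. The adversary makes this path open, sets the remaining newly exposed bits to zero, and answers accordingly.

After $R$ observations, at least two different open routes are consistent with all answers. By (7), no output is accurate for both.

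*Part (b).* Put $k=\lceil\log_2q\rceil$ and $R=\lfloor q/(64k^2h)\rfloor-1$. Use $I=(R+1)kh+1$ groups of $k$ layers, so that $\ell=kI\le q/32$. The *parity* of a route in a group is the sum modulo 2 of its $k$ bits there. The $k$ addresses in a group are obtained by cutting the preceding $kh$ parities, padded initially with zeros, into $k$ strings of length $h$.

Let the hidden bits be independent and uniform. It suffices to show that every deterministic method with $R$ observations succeeds with probability less than $1/2$. Treat its output as observation $R+1$. In total, at most $16\ell(R+1)\le w/2$ cells are exposed in each layer.

The answers can be generated as follows. First draw the parities $s_1,\dots,s_I$ of the open route. They are independent and uniform, and they determine its cells. Then process newly exposed cells one at a time. Each receives a fresh random bit, with one exception: the last of the $k$ cells of the open route in group $i$ receives the bit that makes the parity $s_i$. We then say that group $i$ is *completed*.

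Call a completion of group $i$ in observation $r$ *early* if $i>rkh$. By (7), success requires the completion of group $I$, which is necessarily early.

Modify the experiment so that early completions also receive fresh random bits. The two experiments agree up to the first early completion, so this event has the same probability in both. In the modified experiment, the first $r$ observation points depend only on the fresh bits and on $s_1,\dots,s_{(r-1)kh}$.

Fix $i>kh$, and let $r$ be the largest integer with $rkh<i$. The addresses of the open route in group $i$ are formed from $s_{i-kh},\dots,s_{i-1}$. They are therefore uniform, mutually independent, and independent of the first $r$ observation points. Thus group $i$ is completed early with probability at most $2^{-k}$. The success probability is at most $I\,2^{-k}\le1/32$. □

Theorems 2, 8 and 9 give the following.

**Corollary 10 (The number of observations).** *The deterministic and the randomized worst-case numbers of observations needed to solve* [NLP] *to accuracy $\varepsilon$ both equal $\min\{1/\varepsilon,m^{1/3}\}$, up to constants and fixed powers of $\log(m/\varepsilon)$.*

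### 5.2 The Traffic Assignment Problem

Consider a network with $m$ links, separable nondecreasing travel costs, and any number of origin–destination pairs with fixed demands. Let $X$ be the polytope of total link flows generated by simple routes. Suppose that on $X$ the link costs lie in $[0,C]$ and the link flows sum to at most $\Gamma$.

After scaling, this is an instance of [NLP]. An error of $\varepsilon C\Gamma$ in the equilibrium objective is therefore reached with

$$O\big(\min\{L^4/\varepsilon,\ m^{1/3}L^6\}\big)$$

observations, whatever the number of commodities.

Conversely, Theorem 9(a) applies to every deterministic simplicial decomposition method that uses objective values and derivatives only at feasible flows. Here the evaluations made in master problems and line searches count as observations. No regularization function built from this information can overcome the bound.

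### 5.3 The Stochastic Transportation Problem

Suppose that shipping costs and supplies are known, while the marginal expected holding and shortage cost at each of $d$ destinations is observed only under feasible shipment plans. Assume that bounds on these marginal costs are known.

Take the $d$ delivered quantities as coordinates, and add a constant to each marginal cost to make it nonnegative. Collect the compensating linear terms and the shipping cost in one further coordinate. After translation and scaling, this is an instance of [NLP] with $m=d+1$.

By Theorem 8, the number of plans that must be examined is at most $d^{1/3}$ times a power of a logarithm. That logarithm involves only $d$ and the ratio of the cost scale to the required error. The number of sources does not enter otherwise.

## 6 Conclusion

For separable convex programs observed at feasible points, nonlinear columns reduce the worst-case number of observations from the general bound $\min\{\varepsilon^{-2},m\}$ to $\min\{\varepsilon^{-1},m^{1/3}\}$, up to logarithmic factors. No method in this model does better by more than such factors.

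Two questions remain. The cube-root method searches over the whole polytope and uses fixed points on the simplex of all extreme points; we do not know whether its bound can be attained in polynomial time. We also do not know whether the randomized lower bound holds when the routes must be the paths of a network.

## References

Aumann, R.J., Maschler, M.: Repeated Games with Incomplete Information. MIT Press, Cambridge, MA, 1995

Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Mathematical Programming **102** (2005) 407–456

Blum, A., Even-Dar, E., Ligett, K.: Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games. Theory of Computing **6** (2010) 179–199

Bubeck, S., Dekel, O., Koren, T., Peres, Y.: Bandit convex optimization: $\sqrt T$ regret in one dimension. Proceedings of COLT (2015)

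Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. Proceedings of SODA (2020)

Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)

Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. Proceedings of STOC (2011)

Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)

Fearnley, J., Gairing, M., Goldberg, P.W., Savani, R.: Learning equilibria of games via payoff queries. Journal of Machine Learning Research **16** (2015) 1305–1344

Fischer, S., Räcke, H., Vöcking, B.: Fast convergence to Wardrop equilibria by adaptive sampling methods. SIAM Journal on Computing **39** (2010) 3700–3735

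Foster, D.J., Rakhlin, A., Sridharan, K.: Online learning: Sufficient statistics and the Burkholder method. Proceedings of COLT (2018)

García, R., Marín, A., Patriksson, M.: Column generation algorithms for nonlinear optimization, I: Convergence analysis. Optimization **52** (2003) 171–200

Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. Journal of the ACM **37** (1990) 843–862

Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Mathematical Journal **8** (1941) 457–459

Larsson, T., Patriksson, M., Rydergren, C.: Applications of simplicial decomposition with nonlinear column generation to nonlinear network flows. In: Network Optimization, Lecture Notes in Economics and Mathematical Systems **450**, Springer, Berlin, 1997

Meyer, R.R.: Two-segment separable programming. Management Science **25** (1979) 385–395

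Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester, 1983

Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM Journal on Computing **22** (1993) 211–219

Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Palaiseau, 1981

Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, NJ, 1970

Vu, D.Q., Antonakopoulos, K., Mertikopoulos, P.: Fast routing under uncertainty: Adaptive learning in congestion games via exponential weights. Advances in Neural Information Processing Systems **34** (2021)
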